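# Tight Rates for Higher-Order Star-Convex Optimization without Function Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast a star-convex function with an $L$-Lipschitz $p$-th derivative, $p\ge2$, can be minimized by an algorithm that evaluates derivatives but not the function. With $T$ queries and a minimizer within distance $D$, the dimension-free minimax error is $\Theta(LD^{p+1}/T^{p})$ for deterministic algorithms and $\Theta(LD^{p+1}/T^{p+1})$ for randomized ones. Thus the $1/T^2$ rate that Nesterov and Polyak proved for the cubic Newton method is optimal among deterministic value-free methods, and randomization improves it to exactly $1/T^3$. No value-free method reaches the convex rate $1/T^{7/2}$, although in the first-order case randomization is known to recover the convex rate. The lower bounds hide narrow walls at all dyadic scales along a chain. The optimal randomized method takes one regularized Taylor step per iteration from a random point.

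## 1 Overview and Main Contributions

Star-convexity requires the convexity inequality only between a point and a minimizer. Nesterov and Polyak (2006) introduced it to optimization as a non-convex setting in which the cubic Newton method converges globally. With its relaxation, quasar-convexity, it has become a standard model of a benign learning landscape (Hardt et al., 2018; Hinder et al., 2020). We consider the problem
$$\min_{x\in\mathbb R^d} f(x)$$
for $f$ in the class $\mathcal F_p(L,D)$, where $p\ge2$ is an integer. The class consists of the $C^p$ functions having a minimizer $x^*$, with $\|x^*\|\le D$ and value $f^*$, such that for all $x,y$,
$$
\begin{aligned}
\text{(star-convexity)}&\qquad f(x)-f^*\le\langle\nabla f(x),x-x^*\rangle,\\
\text{(smoothness)}&\qquad \|\nabla^pf(x)-\nabla^pf(y)\|\le L\|x-y\|.
\end{aligned}
$$
Norms are Euclidean norms and the operator norms they induce.

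For convex functions, the rate $T^{-p}$ of the basic method was improved first to $T^{-(p+1)}$ and then to the optimal $T^{-(3p+1)/2}$. All three rates are attained by deterministic methods that are *value-free*: they query only $\nabla f,\dots,\nabla^pf$.

Beyond convexity, the first accelerated methods relied on searches over function values. Wang and Wibisono (2023) asked whether these values are necessary. They showed that for $p=1$ they are not, since a randomized value-free method attains the convex rate. We settle the corresponding question for every $p\ge2$, where the answer is different.

**Hidden Walls.** In the usual hard instances, an algorithm must follow a chain of unknown directions, and the function decreases along each link. The total decrease limits the length of the chain. If values are not observed, a narrow wall that is never queried can undo this decrease without being noticed.

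A wall that rises towards the minimizer violates star-convexity. We therefore give it the form $W(G-\theta)$, where $G$ measures progress along the chain and $\theta$ is a coordinate the algorithm has not yet discovered. Away from the wall this term is locally constant and reveals nothing. On the wall, its dependence on $\theta$ restores star-convexity. Arranging such walls at all dyadic scales yields bounds with no logarithmic loss.

**Main Results.** All hidden constants depend only on $p$. The upper bounds hold in every dimension, and the lower bounds hold in dimension polynomial in $T$.

**Theorem 1.1 (Informal).** *The minimax error of deterministic value-free algorithms on $\mathcal F_p(L,D)$ is*
$$\Theta\!\left(\frac{LD^{p+1}}{T^{p}}\right).$$

The unaccelerated regularized Taylor method is therefore optimal in this model. Randomization gains exactly one power of $T$.

**Theorem 1.2 (Informal).** *The minimax expected error of randomized value-free algorithms on $\mathcal F_p(L,D)$ is*
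$$\Theta\!\left(\frac{LD^{p+1}}{T^{p+1}}\right).$$

The exponents $p+1$ and $(3p+1)/2$ agree only at $p=1$. At every higher order, star-convex optimization without values is polynomially harder than convex optimization, even for randomized algorithms.

**Paper outline.** Section 2 compares these rates with earlier work. Section 3 states the lower bounds and sketches their proof, and Section 4 gives the matching algorithms. The appendices contain complete proofs.

## 2 Related Work and Rates Comparisons

For convex functions, the rate $T^{-(p+1)}$ is due to Nesterov (2008) for $p=2$ and to Baes (2009) in general. Monteiro and Svaiter (2013) obtained the optimal second-order rate up to a logarithm, and Kovalev and Gasnikov (2022) attain $T^{-(3p+1)/2}$ for all $p$. The matching lower bound is due to Arjevani et al. (2019). For finding stationary points of general smooth functions, value-free methods also attain the usual rates (Gratton et al., 2023).

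For star-convex and quasar-convex functions with Lipschitz gradients, Hinder et al. (2020) accelerate by a binary search on function values. Martínez-Rubio (2025) handles constraints by searching on the Moreau envelope. Wang and Wibisono (2023) replace the search by the continuized randomization of Even et al. (2021), while Hermant et al. (2024) avoid it under a lower curvature assumption. Lee and Valiant (2016) give a cutting-plane method whose complexity depends on the dimension.

At higher order, Nesterov and Polyak (2006) proved the rate $T^{-2}$ for $p=2$, and Ahookhosh et al. (2026) study high-order proximal-point methods. We know of no published value-free guarantee on $\mathcal F_p(L,D)$ better than $T^{-p}$, and no published lower bound beyond the convex one.

Our proofs use several existing ideas:

- Chewi et al. (2023) hide increases of a univariate function between queries, or at a random location, to prove lower bounds for stationary points. Their functions are not star-convex.
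- Chains built from maxima of linear functions go back to Nemirovski and Yudin (1983). Random rotation combined with a soft projection follows Carmon et al. (2020).
- We count visits to disjoint informative regions along an uninformative reference run. Saad et al. (2025) use this bandit technique for stochastic quasar-convex lower bounds.
- Our algorithm uses the exponential interpolation of Even et al. (2021) and Wang and Wibisono (2023). The underlying identity for exponential variables also appears in Zhang and Cutkosky (2024).

**Rates Comparison.** Table 1 summarizes the resulting picture.

| Class and algorithms | Rate | For $p=2$ | Upper bound | Lower bound |
|---|---|---|---|---|
| Convex, deterministic | $T^{-(3p+1)/2}$ | $T^{-7/2}$ | Kovalev and Gasnikov | Arjevani et al. |
| Star-convex, randomized | $T^{-(p+1)}$ | $T^{-3}$ | Theorem 4.2 | Theorem 3.3 |
| Star-convex, deterministic | $T^{-p}$ | $T^{-2}$ | Nesterov and Polyak; Theorem 4.1 | Theorem 3.2 |

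*Table 1: Minimax errors of value-free algorithms, in units of $LD^{p+1}$.*

## 3 Lower Bounds

**Definition 3.1.** A *value-free algorithm* with budget $T$ queries points $x_1,\dots,x_T\in\mathbb R^d$, receives $(\nabla f(x_i),\dots,\nabla^pf(x_i))$ after each query, and outputs a point $\hat x$. Each query and the output are arbitrary measurable functions of the earlier answers and of $p,L,D,T$. A randomized algorithm may also use an independent random seed.

The minimax error is the infimum over algorithms of $\sup_{f\in\mathcal F_p(L,D)}\mathbb E[f(\hat x)-f^*]$. Below, $c$ and $C$ are positive constants depending only on $p$.

**Theorem 3.2.** *Let $p\ge2$, $T\ge1$ and $d\ge4T+1$. For every deterministic value-free algorithm there is $f\in\mathcal F_p(L,D)$ such that*
$$f(\hat x)-f^*\ge c\,\frac{LD^{p+1}}{T^{p}}.$$

**Theorem 3.3.** *Let $p\ge2$, $T\ge1$ and $d\ge CT^4$. For every randomized value-free algorithm there is $f\in\mathcal F_p(L,D)$ such that, with probability at least $4/5$,*
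$$f(\hat x)-f^*\ge c\,\frac{LD^{p+1}}{T^{p+1}}.$$

The hard functions are $C^\infty$, and both theorems remain true if the oracle returns derivatives of all positive orders. Each hard function has a unique minimizer, and its sublevel set $\{f\le f(0)\}$ lies in the ball of radius $4D$. The bounds therefore also apply when $D$ measures the initial sublevel set.

**Proof Sketch of Theorem 3.3.** Let $N\asymp T$ be a power of two. The function is built from coordinates $\theta_0,\dots,\theta_N$ along random orthogonal directions. An index $t$ has *rank* $s$ if $2^s$ is the largest power of two dividing it.

*Functions Construction.* The coordinates are combined by smoothed maxima following the pattern of a binary counter. Each index $t$ of rank $s$ owns a wall, placed at random in one of $2^{s+1}$ slots. These slots can be reached once coordinate $t-2^s$ is known. Moving $\theta_t$ towards the minimizer switches off this wall and everything built since $t-2^s$. Consequently at most one wall of each rank contributes at any point. Wall heights grow geometrically with the rank, so their sum is comparable to the largest one.

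*Progress of the Algorithm.* A query that misses the walls reveals at most one new coordinate. A query that hits a wall of rank $s$ skips at most $2^s$ coordinates. Each query tests only one slot, and the expected number of coordinates gained in $T$ queries is at most $2T$. The algorithm is thus unlikely to discover $\theta_N$. Its error is then of the order of the height $H$ of the largest wall.

*Scaling.* The largest wall has width of order $D/T$, and it determines the smoothness constant. Hence $H\asymp L(D/T)^{p+1}$. Against a deterministic algorithm, the slots can be chosen after the queries are made. The rise can then be spread over half of all slots, which permits a height $T$ times larger and gives Theorem 3.2.

The complete proofs are in Appendices A, B and C.

## 4 Upper Bounds

Let $\mathcal B=\{x:\|x\|\le D\}$, and let $\mathcal T(y;z)$ be the Taylor polynomial of $f$ of degree $p$ at $z$, evaluated at $y$. Its constant term $f(z)$ does not affect the minimizers below, so both methods are value-free. Ties are broken lexicographically.

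The deterministic bound follows from the argument of Nesterov and Polyak (2006), which we recall in Appendix D.

**Theorem 4.1.** *Let $f\in\mathcal F_p(L,D)$, $x_0=0$, and*
$$x_{k+1}\in\arg\min_{y\in\mathcal B}\ \mathcal T(y;x_k)+\frac{L}{(p+1)!}\|y-x_k\|^{p+1}.$$
*Then $f(x_T)-f^*\le C\,LD^{p+1}/T^p$.*

For the randomized method, set
$$c_p=(8p+18)(p+1),\qquad \lambda_k=4L\Big(\frac{c_pD}{k}\Big)^{p-1},\qquad A_k=\frac{k^{p+1}}{2(p+1)^2\lambda_1},\qquad a_k=A_k-A_{k-1}.$$

**Algorithm 1.** Start from $x_0=v_0=0$. For $k=1,\dots,T$:

1. If $k=1$, set $z_1=0$. Otherwise draw a fresh $\xi_k\sim\mathrm{Exp}(1)$ and set $z_k=v_{k-1}+e^{-\xi_ka_k/A_{k-1}}(x_{k-1}-v_{k-1})$.
2. Query the oracle at $z_k$ and choose
$$x_k\in\arg\min_{y\in\mathcal B}\ \mathcal T(y;z_k)+\frac{\lambda_k}{2}\|y-z_k\|^2+2L\|y-z_k\|^{p+1}.$$
3. Let $v_k$ be the projection of $v_{k-1}-a_k\lambda_k(z_k-x_k)$ onto $\mathcal B$.

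**Theorem 4.2.** *Let $p\ge2$ and $f\in\mathcal F_p(L,D)$. Algorithm 1 makes $T$ queries and satisfies*
$$\mathbb E[f(x_T)]-f^*\le4(p+1)^2c_p^{p-1}\,\frac{LD^{p+1}}{T^{p+1}}.$$

The proof, in Appendix E, treats the optimal value of Step 2 as a function of $z_k$. The random interpolation replaces the convexity inequality for this function by an identity in expectation. The vector $\lambda_k(z_k-x_k)$ serves as its gradient, up to an error of order $L\|z_k-x_k\|^p$. For $p\ge2$, the two regularizers together absorb that error.

**Remark.** We count oracle queries only. The subproblems can be non-convex, and we make no claim about the arithmetic cost of solving them.

## 5 Conclusion

For every $p\ge2$, the value-free minimax rate on star-convex functions is $T^{-p}$ for deterministic algorithms and $T^{-(p+1)}$ for randomized ones. Two rates that were intermediate steps in the convex theory are therefore exact limits under star-convexity. Our lower bounds extend to the larger quasar-convex classes by inclusion. We have not determined the sharp dependence on the quasar-convexity parameter, or the smallest dimension in which Theorem 3.3 holds.

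## References

- M. Ahookhosh, J. M. M. de Brito, A. Kabgani, F. Lara, J. Yuan. Quasar-convex optimization: fundamental properties and high-order proximal-point methods. arXiv:2604.26735, 2026.
- Y. Arjevani, O. Shamir, R. Shiff. Oracle complexity of second-order methods for smooth convex optimization. *Math. Program.*, 2019.
- M. Baes. Estimate sequence methods: extensions and approximations. Technical report, ETH Zürich, 2009.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
- S. Chewi, S. Bubeck, A. Salim. On the complexity of finding stationary points of smooth functions in one dimension. *ALT*, 2023.
- M. Even et al. Continuized accelerations of deterministic and stochastic gradient descents, and of gossip algorithms. *NeurIPS*, 2021.
- S. Gratton, S. Jerad, Ph. Toint. Convergence properties of an objective-function-free optimization regularization algorithm, including an $O(\epsilon^{-3/2})$ complexity bound. *SIAM J. Optim.*, 2023.
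- M. Hardt, T. Ma, B. Recht. Gradient descent learns linear dynamical systems. *JMLR*, 2018.
- J. Hermant, J.-F. Aujol, C. Dossal, A. Rondepierre. Study of the behaviour of Nesterov accelerated gradient in a non convex setting: the strongly quasar convex case. arXiv:2405.19809, 2024.
- O. Hinder, A. Sidford, N. Sohoni. Near-optimal methods for minimizing star-convex functions and beyond. *COLT*, 2020.
- D. Kovalev, A. Gasnikov. The first optimal acceleration of high-order methods in smooth convex optimization. *NeurIPS*, 2022.
- J. Lee, P. Valiant. Optimizing star-convex functions. *FOCS*, 2016.
- D. Martínez-Rubio. Smooth quasar-convex optimization with constraints. arXiv:2510.01943, 2025.
- R. Monteiro, B. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM J. Optim.*, 2013.
- A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
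- Yu. Nesterov. Accelerating the cubic regularization of Newton's method on convex problems. *Math. Program.*, 2008.
- Yu. Nesterov, B. Polyak. Cubic regularization of Newton method and its global performance. *Math. Program.*, 2006.
- E. M. Saad, W.-C. Lee, F. Orabona. New lower bounds for stochastic non-convex optimization through divergence decomposition. arXiv:2502.14060, 2025.
- J.-K. Wang, A. Wibisono. Continuized acceleration for quasar convex functions in non-convex optimization. *ICLR*, 2023.
- Q. Zhang, A. Cutkosky. Random scaling and momentum for non-smooth non-convex optimization. *ICML*, 2024.

## A The Hard Functions

**Additional Notation.** We write $a\lesssim b$ if $a\le Cb$ with $C$ depending only on $p$, and $a\asymp b$ if also $b\lesssim a$. Set $\rho=p$ for Theorem 3.2 and $\rho=p+1$ for Theorem 3.3.

Fix a smooth nondecreasing $\sigma:\mathbb R\to[0,1]$ with $\sigma=0$ on $(-\infty,1/3]$ and $\sigma=1$ on $[2/3,\infty)$. Let $\omega(u)=\int_0^u\sigma$. Then
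$$0\le\omega(u)\le u\sigma(u),\qquad u-\omega(u)\le2/3.$$

Let $\varphi$ be the convolution of $\max\{u,0\}$ with a smooth even probability density supported in $[-1,1]$, and set $m(a,b)=b+\varphi(a-b)$. This smoothed maximum is symmetric and convex, and its gradient is a probability vector. It equals $\max\{a,b\}$ when $|a-b|\ge1$, so by monotonicity
$$\max\{a,b\}\le m(a,b)\le\max\{a,b+1\}.\tag{1}$$

### A.1 Functions Construction

**Indices.** Let $N=2^S$ with $S\ge1$. For $1\le t\le N$, let $\nu(t)$ be the rank of $t$ and put $t'=t-2^{\nu(t)}$. Set $\nu(0)=S+1$. The *stack* of $t$ is $\mathcal S(t)=\{t,t',t'',\dots,0\}$, and ranks strictly increase along it. Binary expansion gives two facts:

- If $t'\le k<t$, then $t'\in\mathcal S(k)$, and the elements of $\mathcal S(k)\setminus\mathcal S(t')$ have rank less than $\nu(t)$.
- $\mathcal S(t-1)\setminus\mathcal S(t')=\{t-2^j:0\le j<\nu(t)\}$. We call these indices the *children* of $t$.

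**Scales.** Define
$$w_s=2^{s/20},\qquad q_0=0,\quad q_{s+1}=q_s+w_s+3,\qquad h_s=q_s+4,\qquad \gamma_t=2^{-3\nu(t)/5},$$
$$H=q_{S+1}+1+\sum_{s=0}^Sh_s .$$
Summing geometric series gives $h_s\lesssim w_s$ and $H\asymp N^{1/20}$.

**Walls.** The intervals $I_s=[q_s+1,\,q_{s+1}-2)$ are disjoint. Split $I_s$ into $2^{s+1}$ half-open *slots* of length $\delta_s=w_s2^{-s-1}$. For each $t\ge1$, with $s=\nu(t)$, select a set $J_t$ of slots of $I_s$. It has $2^s$ elements if $\rho=p$ and one element if $\rho=p+1$. Identifying a slot with its left endpoint, let
$$W_t(u)=\frac{h_s}{|J_t|}\sum_{a\in J_t}\Big(1-\sigma\Big(\frac{u-a}{\delta_s}\Big)\Big).$$
This function is nonincreasing. It equals $h_s$ to the left of $I_s$ and $0$ to the right, and it is locally constant outside the closed middle thirds of the selected slots.

**The chain.** For $\theta\in\Theta=(-\infty,1)^{N+1}$, set $G_0=\theta_0+q_{S+1}$. For $t\ge1$, define
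$$
\begin{aligned}
G_t&=m(G_{t'},\,\theta_t+q_{\nu(t)}),\\
e_t&=m(\theta_t-3,\,G_{t-1})-G_t+W_t(G_{t'}-\theta_t),\\
Q_t&=\sigma(\theta_t+1)\Big(e_t+\sum_{k\text{ child of }t}Q_k\Big).
\end{aligned}
$$
For $t\ge0$, let
$$V_t=G_t+\sum_{k\in\mathcal S(t)\setminus\{0\}}Q_k.$$
The function $V_t$ depends only on $\theta_0,\dots,\theta_t$ and $J_1,\dots,J_t$. The sum over the children of $t$ equals $(V_{t-1}-G_{t-1})-(V_{t'}-G_{t'})$. Hence
$$V_t=\sigma(\theta_t+1)V_t^++\big(1-\sigma(\theta_t+1)\big)V_t^-,\tag{2}$$
where
$$V_t^+=V_{t-1}-G_{t-1}+m(\theta_t-3,G_{t-1})+W_t(G_{t'}-\theta_t),\qquad V_t^-=V_{t'}+G_t-G_{t'},$$
and $V_t^+-V_t^-=e_t+\sum_{k\text{ child of }t}Q_k$.

We write $\partial_k$ for the derivative in $\theta_k$, and $\nabla_y$ for derivatives in the rescaled variables $y_k=\theta_k/\gamma_k$.

### A.2 Properties of the Chain

All statements in this subsection hold on $\Theta$, uniformly over the sets $J_t$.

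**Lemma A.1.**

1. *$G_t$ is convex, $G_t(0)=q_{S+1}$, and $(\partial_kG_t)_k$ is a probability vector supported on $\mathcal S(t)$. For $k\in\mathcal S(t)$, we have $G_t\ge G_k\ge\theta_k+q_{\nu(k)}$.*
2. *If $t'\le k<t$, then $G_{t'}\le G_k\le\max\{G_{t'},q_{\nu(t)}-1\}$.*
3. *$\|\nabla_y^jG_t\|\lesssim\gamma_t$ for $1\le j\le p+1$.*

*Proof.* Part 1 follows by induction from the properties of $m$.

For Part 2, let $s=\nu(t)$. If $s=0$, then $k=t'$. Otherwise, $G_k$ is obtained from $G_{t'}$ by smoothed maxima with terms at most $q_{s-1}+1$. Apply (1) and $q_{s-1}+2\le q_s-1$.

For Part 3, use induction on $j$. The case $j=1$ follows from Part 1, since $\gamma_k\le\gamma_t$ on $\mathcal S(t)$. For $j\ge2$, the chain rule writes $\nabla_y^jG_t$ as $\varphi'\,\nabla_y^jG_{t'}$ plus products of lower-order derivatives of $G_{t'}-\theta_t$ with bounded coefficients. Since $0\le\varphi'\le1$,
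$$\|\nabla_y^jG_t\|\le\|\nabla_y^jG_{t'}\|+C\gamma_t.$$
Sum along the stack, using $\sum_{k\in\mathcal S(t)}\gamma_k\lesssim\gamma_t$. ∎

Call an index $t\ge1$ *live* at $\theta$ if $\theta_t\ge-2/3$ and $G_{t'}\le q_{\nu(t)+1}-1$.

**Lemma A.2.** *Let $t\ge1$ and $s=\nu(t)$.*

1. *If $t$ is not live at $\theta$, then $Q_t=0$ near $\theta$.*
2. *Each stack contains at most one live index.*
3. *We have $e_t\ge0$, and $e_t\le h_s$ when $\theta_t\ge-1$. Consequently $0\le Q_t\le h_0+\dots+h_s$.*

*Proof.* Part 1. Not being live is an open condition, so it suffices to prove $Q_t(\theta)=0$. This is clear if $\theta_t<-2/3$. Suppose $G_{t'}>q_{s+1}-1$. Since $q_{s+1}-1\ge q_s+3$ and $\theta_t<1$, Lemma A.1(2) gives
$$G_t=G_{t'}=G_{t-1}=m(\theta_t-3,G_{t-1}).$$
Moreover $G_{t'}-\theta_t$ lies to the right of $I_s$, so $e_t=0$. Every child $k$ satisfies $G_{k'}\ge G_{t'}>q_{\nu(k)+1}-1$, so $Q_k=0$ by induction.

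Part 2. Let $k<l$ be nonzero elements of one stack, with $k$ live. Then $k\in\mathcal S(l')$ and $G_{l'}\ge q_{\nu(k)}-2/3>q_{\nu(l)+1}-1$. So $l$ is not live.

Part 3. If $G_{t'}-\theta_t\ge q_s+1$, then $G_t=G_{t'}\le G_{t-1}$, and $e_t\ge0$. Otherwise the wall equals $h_s$ and $G_t\le\theta_t+q_s+1$, so
$$e_t\ge(\theta_t-3)-(\theta_t+q_s+1)+h_s=0.$$
If $\theta_t\ge-1$, then (1) and Lemma A.1(2) give
$$m(\theta_t-3,G_{t-1})\le\max\{\theta_t-2,\,G_{t'},\,q_s-1\}\le G_t,$$
so $e_t\le h_s$. The children of $t$ lie in one stack, so at most one of them contributes to $Q_t$. The bound on $Q_t$ follows by induction. ∎

Define
$$\kappa=\rho+\frac1{20}-\frac{13(p+1)}{20}.$$
Since $\rho\ge p\ge2$, we have $\kappa\ge1/10$.

**Lemma A.3.** *There is a number $M\asymp N^\kappa$, depending only on $p,\rho,N$, such that $\|\nabla_y^jV_N\|\le M$ for $1\le j\le p+1$.*

*Proof.* Let $s=\nu(t)$. The slots are disjoint, so $|W_t^{(i)}|\lesssim h_s|J_t|^{-1}\delta_s^{-i}$ for $1\le i\le p+1$. The $y$-derivatives of $G_{t'}-\theta_t$ are $\lesssim\gamma_t$, and $\gamma_t/\delta_s=2^{1+7s/20}\ge1$. By the chain rule, the $y$-derivatives of $W_t(G_{t'}-\theta_t)$ of orders $1$ to $p+1$ are
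$$\lesssim\frac{h_s}{|J_t|}\Big(\frac{\gamma_t}{\delta_s}\Big)^{p+1}\lesssim2^{\kappa s},$$
where we used $|J_t|=2^{s(p+1-\rho)}$. The other terms of $e_t$ have derivatives $\lesssim1$. Where $t$ is live, also $|e_t|\le h_s\lesssim2^{\kappa s}$.

Let $M_s$ be the supremum of $\|\nabla_y^jQ_t\|$ over $\Theta$, $0\le j\le p+1$ and $\nu(t)\le s$, and let $M_{-1}=0$. Near any point, at most one child contributes to $Q_t$. The factor $\sigma(\theta_t+1)$ lies in $[0,1]$ and has derivatives $\lesssim\gamma_t$. The product rule gives
$$M_s\le(1+C2^{-3s/5})(M_{s-1}+C2^{\kappa s}).$$
The product $\prod_s(1+C2^{-3s/5})$ converges, so $M_S\lesssim2^{\kappa S}$. Finally, $V_N=G_N+Q_N$. ∎

The minimizer will have all its $\theta$-coordinates equal to $-5H$. Accordingly, define the radial derivative
$$\mathcal RU=\sum_k(\theta_k+5H)\,\partial_kU.$$

**Lemma A.4.** *If $\theta_N\ge-H$, then $|V_N|\le H$ and $\mathcal RV_N\ge3H$.*

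*Proof.* We have $-H\le G_N\le q_{S+1}+1$, so Lemma A.2(3) gives $|V_N|\le H$. Put $b=5H-q_{S+1}\ge4H$. Since $H\ge4$, it remains to prove that, for all $t$ and all $\theta\in\Theta$,
$$\mathcal RV_t\ge b+\min\{G_t,-4\}.\tag{3}$$

Suppose $U$ is convex, its gradient is a probability vector, and $U(0)=q_{S+1}$. Then $\sum_k\theta_k\partial_kU\ge U-U(0)$, and hence
$$\mathcal RU\ge b+U.\tag{4}$$
This applies to $G_t$ and to $m(\theta_t-3,G_{t-1})$. In particular, (3) holds for $t=0$. We continue by induction, with $s=\nu(t)$.

*The function $V_t^-$.* If $\mathcal S(t')$ contains a live index, then $G_{t'}\ge q_{s+1}-2/3>\theta_t+q_s+1$. In that case $G_t=G_{t'}$ and $V_t^-=V_{t'}$ nearby. Otherwise $V_t^-=G_t$ nearby. By induction or by (4), $\mathcal RV_t^-\ge b+\min\{G_t,-4\}$. This proves (3) when $\theta_t<-2/3$, so assume $\theta_t\ge-2/3$ from now on.

*The wall.* Since the gradient of $G_{t'}$ sums to one,
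$$\mathcal R\big[W_t(G_{t'}-\theta_t)\big]=W_t'(G_{t'}-\theta_t)\sum_{k\in\mathcal S(t')}(\theta_k-\theta_t)\,\partial_kG_{t'}.$$
If $W_t'\ne0$, then $G_{t'}-\theta_t<q_{s+1}$. Every $k\in\mathcal S(t')$ then satisfies $\theta_k\le G_{t'}-q_{s+1}<\theta_t$. As $W_t'\le0$, the displayed quantity is nonnegative.

*The rest of $V_t^+$.* If $G_{t-1}>\theta_t-2$, the remaining terms equal $V_{t-1}$ nearby, and $G_{t-1}>-4$. By induction, their radial derivative is at least $b-4$. Otherwise $G_{t-1}<-1$, so $\mathcal S(t-1)$ has no live index. The remaining terms then equal $m(\theta_t-3,G_{t-1})$ nearby. This is at least $-4$ at $\theta$, and (4) gives the same bound. Thus $\mathcal RV_t^+\ge b-4$.

*The interpolation.* By (2), $\mathcal RV_t$ is a convex combination of $\mathcal RV_t^+$ and $\mathcal RV_t^-$, plus
$$(\theta_t+5H)\,\sigma'(\theta_t+1)\,(V_t^+-V_t^-).$$
This last term is nonnegative by Lemma A.2(3), which proves (3). ∎

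### A.3 Extension to $\mathbb R^d$

Let $u_0,\dots,u_N$ be orthonormal vectors in $\mathbb R^d$. Set
$$\theta_k=\gamma_k\langle u_k,x\rangle,\qquad\vartheta_k=\theta_k-\omega(\theta_k),\qquad x^*=-5H\sum_{k=0}^N\frac{u_k}{\gamma_k},\qquad D_0=\|x^*\|.$$
Then $\vartheta\in\Theta$ for every $x$. At most $2^{S+1-s}$ indices have rank $s$, so $\sum_k\gamma_k^{-2}\asymp N^{6/5}$ and $D_0\asymp N^{13/20}$. Also $D_0\ge\max\{\sqrt N,5H\}$.

With $\chi=\sigma(1+\theta_N/H)$ and $P(x)=H\|x-x^*\|^2/(16D_0^2)$, define
$$F(x)=\chi\,\big(V_N(\vartheta)+2H\big)+(1-\chi)P(x)+\sum_{k=0}^N\frac M{\gamma_k}\,\omega(\theta_k).$$
On the ball $\|x\|\le3D_0$ we have $P\le H$ and
$$\|\nabla F\|\lesssim M\sqrt N,\qquad\|\nabla^jF\|\lesssim M\quad(2\le j\le p+1).\tag{5}$$
To see this, note that the map $(y_k)_k\mapsto(\vartheta_k/\gamma_k)_k$ acts coordinatewise with derivatives $\lesssim1$. By Lemma A.3, $V_N(\vartheta)$ therefore has derivatives $\lesssim M$. On the support of $\chi$, we also have $|V_N|\le H\lesssim M$. The final sum has gradient entries at most $M$ in the basis $(u_k)$, and its higher derivatives are diagonal tensors with entries $\lesssim M$.

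Fix $K\asymp M\sqrt N$, depending only on $p,\rho,N$, such that $K\ge1$ and $K\ge4\|\nabla F\|$ on this ball. Let
$$\psi(r)=r-D_0\,\omega(r/D_0-2),\qquad\pi(x)=\psi(\|x\|)\frac{x}{\|x\|},\qquad \pi(0)=0.$$
The map $\pi$ is the identity on the ball of radius $2D_0$, and $\|\pi(x)\|<3D_0$ everywhere. The hard function is
$$f(x)=F(\pi(x))+KD_0\,\omega(\|x\|/D_0-2).$$

**Lemma A.5.** *The function $f$ is $C^\infty$ and star-convex, with unique minimizer $x^*$ and $f^*=0$. Moreover, $\|\nabla^{p+1}f\|\lesssim M$, and $f(x)\ge H$ whenever $\theta_N(\pi(x))\ge-H/3$.*

*Proof.* *Verifying the values.* Let $\|x\|\le3D_0$. Where $\chi>0$, Lemma A.4 gives $V_N+2H\ge H\ge P$. Hence $F\ge P$, and $F\ge H$ where $\chi=1$. Also $F(x^*)=0$, and $\pi(x)=x^*$ only for $x=x^*$.

*Verifying smoothness.* We have $\|\nabla^j\pi\|\lesssim D_0^{1-j}$. The chain rule and (5) give
$$\|\nabla^{p+1}f\|\lesssim M+M\sqrt N\,D_0^{-p}\lesssim M.$$

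*Verifying star-convexity of $F$ on the ball.* Let $d_k=(\theta_k+5H)\sigma(\theta_k)-\omega(\theta_k)\ge0$. Then $(\theta_k+5H)(1-\sigma(\theta_k))=\vartheta_k+5H-d_k$. With $V_N$, $\partial_kV_N$ and $\mathcal RV_N$ evaluated at $\vartheta$, differentiation gives
$$
\begin{aligned}
\langle\nabla F,x-x^*\rangle-F={}&\chi\,(\mathcal RV_N-V_N-2H)+(1-\chi)P+\sum_kd_k\Big(\frac M{\gamma_k}-\chi\,\partial_kV_N\Big)\\
&+\frac{\theta_N+5H}{H}\,\sigma'\Big(1+\frac{\theta_N}H\Big)(V_N+2H-P).
\end{aligned}
$$
The first and last terms are nonnegative by Lemma A.4. The sum is nonnegative because Lemma A.3 gives $|\partial_kV_N|\le M/\gamma_k$.

*Verifying star-convexity of $f$.* We may assume $r=\|x\|\ge2D_0$. Write $\bar\sigma$ and $\bar\omega$ for the values of $\sigma$ and $\omega$ at $r/D_0-2$, so that $D_0\bar\omega\le(r-2D_0)\bar\sigma$. The Jacobian $\pi'(x)$ satisfies
$$\pi'(x)(x-x^*)-(\pi(x)-x^*)=\big(r\psi'(r)-\psi(r)\big)\frac xr+\big(I-\pi'(x)\big)x^*.$$
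The symmetric matrix $I-\pi'(x)$ has eigenvalues $\bar\sigma$ and $D_0\bar\omega/r\le\bar\sigma$.

Next, $\psi-r\psi'=r\bar\sigma-D_0\bar\omega$ lies in $[0,3D_0\bar\sigma]$. This is immediate for $r\le3D_0$, and for larger $r$ it follows from $\psi'=0$ and $\bar\sigma=1$. The displayed vector thus has norm at most $4D_0\bar\sigma$, and
$$\langle\nabla(F\circ\pi)(x),x-x^*\rangle\ge F(\pi(x))-KD_0\bar\sigma.$$
For the second term of $f$, the inner product of its gradient with $x-x^*$ exceeds its value by at least
$$K\big(\bar\sigma(r-D_0)-D_0\bar\omega\big)\ge KD_0\bar\sigma.$$
Adding the two bounds proves star-convexity. ∎

Note also that $f(0)\le3H$, while $f(x)\ge KD_0\ge5H$ for $\|x\|\ge4D_0$. This gives the claim about sublevel sets in Section 3.

**Rescaling.** Let $L_0\asymp M$ be the bound on $\|\nabla^{p+1}f\|$. The function
$$x\mapsto\frac L{L_0}\Big(\frac D{D_0}\Big)^{p+1}f\Big(\frac{D_0}Dx\Big)$$
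belongs to $\mathcal F_p(L,D)$. Under this rescaling, an error $H$ becomes
$$LD^{p+1}\frac{H}{L_0D_0^{p+1}}\asymp LD^{p+1}N^{\frac1{20}-\kappa-\frac{13(p+1)}{20}}=\frac{LD^{p+1}}{N^\rho}.\tag{6}$$
The scaling factors do not depend on the directions or the slots. It therefore suffices to force $f(\hat x)\ge H$ with $N\asymp T$.

### A.4 Information Revealed by a Query

From now on, the vectors $\theta$ and $\vartheta$ attached to a query $x$ are evaluated at $\pi(x)$. Define
$$f_k(x)=V_k(\vartheta)+\sum_{t\le k}\frac M{\gamma_t}\,\omega(\theta_t)+KD_0\,\omega(\|x\|/D_0-2).$$
This function is determined by $u_0,\dots,u_k$ and $J_1,\dots,J_k$. Let $\eta=\delta_S/4$. Then $\eta\le1/8$ and $\eta<\delta_s/3$ for all $s\le S$.

**Lemma A.6.** *Let $1\le k\le N$. Suppose that at $x$:*

1. *$|\theta_t|\le\eta$ for all $t\ge k$;*
2. *for all $t>k$, the number $G_{t'}(\vartheta)$ lies in no slot of $J_t$.*

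*Then $f-f_k$ is constant near $x$.*

*Proof.* Near $x$ we have $\chi=1$. For $t\ge k$ we also have $\omega(\theta_t)=0$, $\vartheta_t=\theta_t$ and $\sigma(\theta_t+1)=1$.

Fix $t>k$. At $x$, $G_{t-1}\ge\theta_{t-1}\ge-\eta>\theta_t-2$, so $m(\theta_t-3,G_{t-1})=G_{t-1}$ nearby. By (2),
$$V_t=V_{t-1}+W_t(G_{t'}-\theta_t)$$
near $x$. The two assumptions place $G_{t'}-\theta_t$ outside the closed middle third of every selected slot. Hence $V_t-V_{t-1}$ is locally constant. Sum over $t>k$. ∎

We will also use the following consequence of Lemma A.1(1):
$$|\theta_{t'}|\le\eta\quad\Longrightarrow\quad G_{t'}(\vartheta)\ge q_{\nu(t)+1}-\eta\quad\Longrightarrow\quad G_{t'}(\vartheta)\notin I_{\nu(t)}.\tag{7}$$

## B Complete Proof of Theorem 3.2

Take $\rho=p$, and let $N$ be the smallest power of two with $N\ge T+1$. Then $N\le2T$. Treat the output as query $T+1$, and repeat it until there are $N$ queries.

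Fix any unit vector $u_0$. On receiving $x_t$, with $s=\nu(t)$, proceed as follows.

1. Choose a unit vector $u_t$ orthogonal to $u_0,\dots,u_{t-1}$ and $x_1,\dots,x_t$. This is possible because $d\ge2N+1$.
2. Consider the values of $G_{t'}(\vartheta)$ at the queries $x_i$ with $t'<i<t$. There are fewer than $2^s$ of them. Let $J_t$ consist of $2^s$ of the $2^{s+1}$ slots of $I_s$, none containing such a value.
3. Answer with the derivatives of $f_t$ at $x_t$.

Let $f$ be the resulting function, and fix a query $x_i$. Since $\pi(x_i)$ is parallel to $x_i$, we have $\theta_t=0$ at $x_i$ for all $t\ge i$. For $t>i$, the value $G_{t'}(\vartheta)$ avoids the slots of $J_t$. This follows from Step 2 if $t'<i$, and from (7) if $t'\ge i$.

By Lemma A.6, $f-f_i$ is constant near $x_i$. All answers are therefore the true derivatives of $f$. The output has $\theta_N=0$, so $f(\hat x)\ge H$ by Lemma A.5. Equation (6) completes the proof. ∎

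## C Complete Proof of Theorem 3.3

Take $\rho=p+1$, and let $N$ be the smallest power of two with $N\ge20T$. Draw a uniformly random orthonormal system $u_0,\dots,u_N$. Draw the single slot in each $J_t$ uniformly and independently. We fix the algorithm's seed and write $x_{T+1}=\hat x$.

**Oracle Construction.** We first run the algorithm against a simulated oracle. This oracle keeps a counter, with $k_0=0$. In round $i$, let $k=k_{i-1}$. The query $x_i$ *tests* an index $t$ if
$$t'\le k<t\qquad\text{and}\qquad G_{t'}(\vartheta)\in I_{\nu(t)}.$$

A query tests at most one index. Indeed, Lemma A.1(2) gives $G_k=G_{t'}\in I_{\nu(t)}$, which determines $s=\nu(t)$. Then $t$ must be the first multiple of $2^s$ exceeding $k$.

The test is a *hit* if $G_{t'}(\vartheta)$ lies in the selected slot. After a hit, set $k_i=t$. In every other case, set $k_i=k+1$. The oracle answers with the derivatives of $f_{k_i}$ at $x_i$. If the counter reaches $N$, the simulation stops and the counter stays at $N$.

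**The Counter Grows Slowly.** Let $n_t$ be the number of tests of $t$, and let $X_t$ be the indicator that $t$ is hit. Then
$$\sum_tn_t\le T,\qquad k_T\le T+\sum_t2^{\nu(t)}X_t.$$

Fix $t$ of rank $s$, and condition on all random choices except $J_t$. Consider the reference run in which every test of $t$ is declared a miss, stopped when the counter is at least $t$ or the budget is spent. Its queries do not depend on $J_t$. Suppose it tests $n$ distinct slots of $t$.

The simulation agrees with this run until $t$ is hit or the run stops. Hence $X_t=1$ with conditional probability $n/2^{s+1}$. If the selected slot is the $j$-th distinct slot tested, then $n_t\ge j$. If it is never tested, then $n_t\ge n$. The conditional expectation of $n_t$ is therefore at least $n/2$.

It follows that $\mathbb E[2^sX_t]\le\mathbb E[n_t]$. Summing over $t$ gives $\mathbb E[k_T]\le2T$, and Markov's inequality yields
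$$\mathbb P(k_T=N)\le1/10.\tag{8}$$

**Undiscovered Coordinates Are Small.** Condition on all slots. The event $\{k_{i-1}=k\}$, and the point $x_i$ on this event, are determined by $u_0,\dots,u_k$. Given these vectors, with $k<N$, each $u_t$ with $t>k$ is uniform on the unit sphere of a subspace of dimension at least $d-N$.

Since $\|\pi(x_i)\|\le3D_0$ and $\gamma_t\le1$, the spherical cap bound shows that $|\theta_t|>\eta$ at $x_i$ with conditional probability at most
$$2\exp\Big(-\frac{(d-N)\eta^2}{18D_0^2}\Big).$$
We have $D_0/\eta\asymp N^{8/5}$. For $d\ge CT^4$, a union bound shows that with probability at least $9/10$,
$$|\theta_t|\le\eta\ \text{ at }x_i\qquad\text{for all }i\le T+1\text{ and }t>k_{i-1}.\tag{9}$$

**Conclusion.** By (8), with probability at least $4/5$ both $k_T<N$ and (9) hold. On this event, fix $i\le T$ and $t>k_i$.

- If $t'>k_{i-1}$, then $G_{t'}(\vartheta)$ avoids $I_{\nu(t)}$ by (7).
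- If $t'\le k_{i-1}$, then it avoids the selected slot, because a hit would have set $k_i=t$.

Since $k_i>k_{i-1}$, Lemma A.6 applies with $k=k_i$. Every simulated answer is thus the true answer for $f$, and the simulated and true runs coincide. By (9) and Lemma A.5, $f(\hat x)\ge H$.

This probability bound holds for every seed. By Fubini's theorem, some fixed choice of directions and slots gives $f(\hat x)\ge H$ with probability at least $4/5$ over the seed. Equation (6) completes the proof. ∎

## D Proof of Theorem 4.1

Star-convexity implies that $u\mapsto\big(f(x^*+u(x-x^*))-f^*\big)/u$ is nondecreasing on $(0,1]$. Write $\Delta_k=f(x_k)-f^*$. Taylor's theorem gives
$$f(x_{k+1})\le\min_{y\in\mathcal B}\ f(y)+\frac{2L}{(p+1)!}\|y-x_k\|^{p+1}.$$
Taking $y=x_k+\alpha(x^*-x_k)$ with $\alpha\in[0,1]$, we obtain
$$\Delta_{k+1}\le(1-\alpha)\Delta_k+R\alpha^{p+1},\qquad R=\frac{2L(2D)^{p+1}}{(p+1)!}.$$
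Choose $\alpha=1-(k/(k+1))^{p+1}\le(p+1)/(k+1)$. Then
$$(k+1)^{p+1}\Delta_{k+1}\le k^{p+1}\Delta_k+R(p+1)^{p+1}.$$
Summing over $k=0,\dots,T-1$ proves the theorem. ∎

## E Proof of Theorem 4.2

Fix $\lambda>0$. For $z\in\mathcal B$, define
$$\mathcal E(z)=\min_{y\in\mathcal B}\ \mathcal T(y;z)-f^*+\frac\lambda2\|y-z\|^2+2L\|y-z\|^{p+1}.$$
This function is Lipschitz on $\mathcal B$, being a minimum of uniformly Lipschitz functions of $z$. Taking $y=z$ gives $\mathcal E(z)\le f(z)-f^*$.

**Lemma E.1.** *Let $y$ attain the minimum, and set $r=\|y-z\|$ and $g=\lambda(z-y)$. Then:*

1. *$f(y)-f^*\le\mathcal E(z)-\frac\lambda2r^2-Lr^{p+1}$.*
2. *$\langle g,z-x^*\rangle\ge\mathcal E(z)-(4p+12)LDr^p$.*
3. *As $z'\to z$ in $\mathcal B$,*
$$\mathcal E(z')-\mathcal E(z)\le\langle g,z'-z\rangle+(2p+3)Lr^p\|z'-z\|+o(\|z'-z\|).$$

*Proof.* Taylor's theorem gives $|f(y)-\mathcal T(y;z)|\le Lr^{p+1}$. This proves Part 1. Since $r\le2D$, it also shows that
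$$\mathcal E(z)\le f(y)-f^*+\tfrac\lambda2r^2+6LDr^p.\tag{10}$$

The gradient of the objective at $y$ differs from $\nabla f(y)-g$ by a vector of norm at most $Lr^p+2(p+1)Lr^p$. First-order optimality over $\mathcal B$, tested at $x^*$, and star-convexity give
$$\langle g,y-x^*\rangle\ge f(y)-f^*-(4p+6)LDr^p.$$
Adding $\langle g,z-y\rangle=\lambda r^2$ and using (10) proves Part 2.

For Part 3, consider the polynomial $\mathcal T(\cdot\,;z')-\mathcal T(\cdot\,;z)$. For $0\le j\le p$, its $j$-th derivative at $z'$ has norm at most $L\|z'-z\|^{p+1-j}$. Expanding it around $z'$ gives
$$|\mathcal T(y;z')-\mathcal T(y;z)|\le Lr^p\|z'-z\|+o(\|z'-z\|).$$
Now bound $\mathcal E(z')$ using the same point $y$. The quadratic regularizer has $z$-gradient $g$, and the other regularizer has a $z$-gradient of norm $2(p+1)Lr^p$. ∎

We show that the potential
$$\Psi_k=A_k\big(f(x_k)-f^*\big)+\tfrac12\|v_k-x^*\|^2$$
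does not increase in expectation. Condition on the first $k-1$ iterations. Write $x=x_{k-1}$, $v=v_{k-1}$, $z=z_k$, $a=a_k$ and $\lambda=\lambda_k$. All iterates lie in $\mathcal B$, and Lemma E.1 applies with $y=x_k$.

**The Random Interpolation.** We claim that
$$\mathbb E\big[A_{k-1}\mathcal E(z)-a\langle g,v-z\rangle\big]\le A_{k-1}\big(f(x)-f^*\big)+(4p+6)aLD\,\mathbb E[r^p].\tag{11}$$
For $k=1$, the left side is zero. For $k\ge2$, let
$$z(\xi)=v+e^{-\xi a/A_{k-1}}(x-v),\qquad\phi(\xi)=\mathcal E(z(\xi)).$$
The curve has velocity $(a/A_{k-1})(v-z(\xi))$, and $\|v-z(\xi)\|\le2D$. By Lemma E.1(3), for almost every $\xi$,
$$A_{k-1}\phi'(\xi)\le a\langle g,v-z(\xi)\rangle+(4p+6)aLDr^p,$$
where $g$ and $r$ correspond to $z(\xi)$. The function $\phi$ is bounded and Lipschitz, so integration by parts against $e^{-\xi}$ gives
$$\mathbb E[\phi(\xi_k)]-\phi(0)=\mathbb E[\phi'(\xi_k)].$$
Together with $\phi(0)\le f(x)-f^*$, this proves (11).

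**The Potential.** By Lemma E.1(1) and nonexpansiveness of the projection,
$$\Psi_k\le A_k\Big(\mathcal E(z)-\frac\lambda2r^2-Lr^{p+1}\Big)+\frac12\|v-x^*\|^2-a\langle g,v-x^*\rangle+\frac{a^2\lambda^2}2r^2.$$
Split $v-x^*=(v-z)+(z-x^*)$. Lemma E.1(2), the identity $A_k-a=A_{k-1}$, and (11) give
$$\mathbb E[\Psi_k]-\Psi_{k-1}\le\mathbb E\Big[(8p+18)aLDr^p+\frac{a^2\lambda^2}2r^2-\frac{A_k\lambda}2r^2-A_kLr^{p+1}\Big].\tag{12}$$

Let $h=c_pD/k$, so that $\lambda=4Lh^{p-1}$. Since $p\ge2$, we have $hr^p\le h^{p-1}r^2+r^{p+1}$, as one sees by considering $r\le h$ and $r>h$ separately. Using $a\le(p+1)A_k/k$,
$$(8p+18)aLDr^p\le A_kLhr^p\le\frac{A_k\lambda}4r^2+A_kLr^{p+1}.$$
Moreover $A_k\lambda=k^2/(2(p+1)^2)$, so $a^2\lambda\le A_k/2$. The expression inside the expectation in (12) is therefore nonpositive.

Hence $\mathbb E[\Psi_T]\le\Psi_0\le D^2/2$, and
$$\mathbb E[f(x_T)]-f^*\le\frac{D^2}{2A_T}=4(p+1)^2c_p^{p-1}\,\frac{LD^{p+1}}{T^{p+1}}.\qquad∎$$
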